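# Kidney Exchange: Kernels Below the Sunflower Bound and Nearly Matching Lower Bounds for Long Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kidney exchange, patients receive kidneys along short cycles and along chains started by altruistic donors. Banik, Bhore, Dey and Sahu showed that, unless NP ⊆ coNP/poly, the problem has no polynomial kernel in the target $t$ when the length limits are part of the input. For fixed limits $\ell_p$ on chains and $\ell_c$ on cycles, the sunflower lemma gives a kernel with $O(t^{\max\{\ell_p+1,\ell_c\}})$ arcs. We show that for long chains and short cycles this exponent is too large by a constant factor.

For fixed limits and positive integer weights bounded by a constant, we give a randomized kernel of size $O(t^{\ell_p/\ln 4+\ell_c+O(\sqrt{\ell_p})})$. Unless NP ⊆ coNP/poly, the coefficient $1/\ln 4=0.7213\ldots$ is optimal, already for weights 1 and 2 on acyclic graphs. For the unweighted problem, under the same assumption, the coefficient is at least $1/\sqrt2=0.7071\ldots$. This second bound also applies to packing directed paths, and to packing undirected paths between two given vertex sets, a case left open by Dell and Marx.

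## 1 Introduction

Many patients with kidney failure have a willing donor who is medically incompatible with them. Kidney exchange, proposed by Rapaport [19], lets such pairs trade donors. Transplants are arranged in cycles of pairs, or in chains that begin with an altruistic donor. Programs limit the lengths of both, and they usually allow chains to be longer than cycles. They also commonly weight transplants to express priorities [1].

Choosing the best collection of cycles and chains is NP-hard [1], so it is natural to ask how far preprocessing can shrink an instance. Banik, Bhore, Dey and Sahu [3] raised this question for the parameter $t$, the number of transplants. They ruled out polynomial kernels, unless NP ⊆ coNP/poly, using one chain whose length grows with $t$.

In a given program, however, the length limits are fixed. The problem is then a case of set packing, and the sunflower lemma gives a kernel with $O(t^{\max\{\ell_p+1,\ell_c\}})$ arcs [9]. What remains is to find the right exponent.

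Two results of Dell and Marx [4] suggest opposite answers. For general set packing, the sunflower exponent is optimal. For packing undirected paths of a fixed length, there is a *uniform* kernel, whose exponent does not depend on that length. They report that they could not extend this kernel to paths starting in a set $X$, or to paths going from $X$ to $Y$. Altruistic chains are the directed form of the first variant. We show that neither answer is right for them.

### 1.1 Our Contribution

Write $\mathrm{KE}(\ell_p,\ell_c,w)$ for the problem with fixed length limits and arc weights in $\{1,\dots,w\}$. The problem of [3] has $w=1$.

| Problem | Lower bound on the exponent | Upper bound on the exponent |
|---|---|---|
| $w\ge2$ | $(\ell_p-10)/\ln4$ [Theorem 2] | $\ell_p/\ln4+\ell_c+O(\sqrt{\ell_p})$ [Theorem 1] |
| $w=1$ | $(\ell_p-6)/\sqrt2$ [Theorem 3] | $\ell_p/\ln4+\ell_c+O(\sqrt{\ell_p})$ [Theorem 1] |

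*Table 1: Summary of results. The kernel is randomized. The lower bounds assume NP ⊄ coNP/poly.*

Our first result is the kernel. It rests on a new rerouting lemma for disjoint paths. When $m$ paths are rerouted together, each layer of the graph costs the number of occupied vertices in it *divided by $m$*. The sunflower lemma pays for all of the occupied vertices.

**Theorem 1.** *For all fixed $\ell_p,\ell_c,w$, the problem $\mathrm{KE}(\ell_p,\ell_c,w)$ has a randomized kernel of size $O(t^{\ell_p/\ln4+\ell_c+O(\sqrt{\ell_p})})$, where the constant in the exponent is absolute. The kernel is a subgraph of the input with the same target, so it never turns a no-instance into a yes-instance.*

We match the leading coefficient as soon as there are two priority classes.

**Theorem 2.** *Let $\ell_p\ge11$, $\ell_c\ge0$, $w\ge2$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, $\mathrm{KE}(\ell_p,\ell_c,w)$ has no deterministic or randomized compression of size $O(t^{(\ell_p-10)/\ln4-\varepsilon})$, even on DAGs.*

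Under this assumption, for fixed $\ell_c$ and $w\ge2$, the optimal exponent of a randomized kernel is therefore $\ell_p/\ln4+O(\sqrt{\ell_p})$. Without weights we fall short of a match by about two percent in the leading coefficient.

**Theorem 3.** *Let $\ell_p\ge7$, $\ell_c\ge0$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, $\mathrm{KE}(\ell_p,\ell_c,1)$ has no deterministic or randomized compression of size $O(t^{(\ell_p-6)/\sqrt2-\varepsilon})$, even on DAGs.*

The same construction excludes two extensions of the uniform kernel of Dell and Marx.

**Corollary 1.** *Let $\ell\ge7$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, neither of the following has a compression of size $O(k^{(\ell-6)/\sqrt2-\varepsilon})$:*

1. *finding $k$ disjoint paths of length $\ell$ in a digraph;*
2. *finding $k$ disjoint $X$–$Y$ paths of length exactly (or at most) $\ell$ in an undirected graph.*

Here is the intuition for the constant $\ln4$. A chain can be steered by other chains, which occupy the vertices it should avoid. These blockers must be steered in turn. A chain steered from both ends can be sent to any of $t^K$ places, while each half has to distinguish only $t^{K/2}$. When blockers are steered equally efficiently, each step closes a $1/K$ fraction of the remaining gap to the exponent $K$. This gives $(1-1/K)^{\ell_p/2}=1/2$, or $K\approx\ell_p/\ln4$. The same recurrence appears in the kernel and in the lower bound.

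### 1.2 Related Work

Maiti and Dey [17] proved that kidney exchange is fixed-parameter tractable in $t$. Faster algorithms are studied in [10, 3, 20]. Tian and Xiao [20] obtain deterministic time $O^\star(6.855^t)$, and they point out a gap in the running time analysis of [3]. We use no theorem of [3].

Dell and van Melkebeek [5] introduced polynomial lower bounds for kernels, and Dell and Marx [4] developed them for packing. Jansen and Marx [12] characterized the hereditary pattern classes whose packing problems have polynomial kernels. Koana and Kumabe [13] give further bounds for particular undirected patterns. We know of no earlier lower bound for chains whose exponent grows with $\ell_p$, and of no earlier kernel with leading coefficient below 1.

Our rerouting lemma builds on the cut-covering method of Kratsch and Wahlström [14], which uses the representative sets of Lovász [15] and Marx [16]. Representing a gammoid by random vectors, keeping a basis of tensor products, and arguing with a product functional all come from that line of work. What we add is the enlargement of the representation at each layer and the bound on the number of paths it can lose.

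In the lower bounds, the variable and clause gadgets follow Even, Itai and Shamir [8]. Using length limits to control the pairing of terminals is in the spirit of Itai, Perl and Shiloach [11].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The length of a path or cycle is its number of arcs, and "disjoint" means vertex-disjoint.

**Definition 1 (Kidney Exchange).** Fix $\ell_p\ge1$, $\ell_c\ge0$ and $w\ge1$. An instance of $\mathrm{KE}(\ell_p,\ell_c,w)$ consists of a loopless digraph $G$ with arc weights in $[w]$, a set $B$ of altruistic vertices with no entering arcs, and an integer $t\ge1$. A *chain* is a path of length between 1 and $\ell_p$ that starts in $B$. A *solution* is a collection of disjoint chains and cycles of length at most $\ell_c$, with total weight at least $t$. The task is to decide whether a solution exists.

### 2.1 Graph Theoretic Terminologies

A *layered digraph* has disjoint layers $V_0,\dots,V_r$, and each arc goes from one layer to the next. A *linkage* is a set of disjoint paths from $V_0$ to $V_r$. Two linkages have *the same ends* if they use the same vertices of $V_0$ and of $V_r$. They may pair these vertices differently.

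### 2.2 Parameterized Complexity

A *compression* of size $f(t)$ is a polynomial-time map to equivalent instances of some fixed language, each with at most $f(t)$ bits. It is a *kernel* if that language is the problem itself. A randomized compression may give an inequivalent instance with probability at most $1/3$. Unless stated otherwise, hidden constants and the degrees of polynomials may depend on $\ell_p,\ell_c,w$.

We use three known results. The first is the usual consequence of the sunflower lemma.

**Proposition 1** ([7, 9]). *Fix $h$. Given a family of $h$-element sets and an integer $q\ge1$, one can find in polynomial time a subfamily of size $O(q^h)$ with the following property. Every set of at most $q$ elements that is disjoint from a member of the family is disjoint from a member of the subfamily.*

**Proposition 2** ([2, 18]). *Fix $h$. One can find in polynomial time $O(\log n)$ maps $[n]\to[h]$ such that every set of at most $h$ elements is mapped injectively by one of them.*

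**Proposition 3** ([4, Lemma 2.1], [5, 6]). *Let $\Pi$ be a parameterized problem and $\kappa>0$. Suppose that a polynomial-time algorithm maps any $T$ instances of SAT, each of $s$ bits, to an instance of $\Pi$ with parameter $t\le T^{1/\kappa+o(1)}s^{O(1)}$. Suppose also that the output is a yes-instance exactly when some input is satisfiable. Then, unless NP ⊆ coNP/poly, $\Pi$ has no deterministic or randomized compression of size $O(t^{\kappa-\varepsilon})$ for any $\varepsilon>0$.*

For the randomized case, take $T$ to be a large polynomial in $s$. The reduction followed by the compression maps the OR of $T$ instances to $o(T)$ bits with bounded error, and Drucker's theorem [6] gives NP ⊆ coNP/poly.

## 3 A Smaller Kernel Parameterized by $t$

In this section we prove Theorem 1. The kernel marks arcs in a constant number of stages. Each stage marks a larger set, and shows that some solution uses fewer arcs outside it. We begin with the lemma that chooses the arcs.

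### 3.1 Rerouting Many Paths Together

**Lemma 1.** *Let $D$ be a layered digraph with layers $V_0,\dots,V_r$, let $p\in[r]$, let $g_1,\dots,g_{r-1}$ be positive integers, and let $\eta>0$. In time polynomial in $|D|$, $\prod g_i$ and $\log(1/\eta)$, a randomized algorithm finds a set $F$ of arcs from $V_{p-1}$ to $V_p$ with*
$$|F|\le|V_0|\,|V_r|\prod_{i=1}^{r-1}g_i .$$
*With probability at least $1-\eta$, the following holds for every linkage $\mathcal P$ and every vertex set $W\supseteq V(\mathcal P)$. If*
$$\sum_{i=1}^{r-1}\frac{|W\cap V_i|}{g_i}<|\mathcal P|, \tag{1}$$
*then some linkage with the same ends as $\mathcal P$ avoids $W\setminus V(\mathcal P)$ and uses an arc of $F$.*

*Proof.* **Construction.** Take an indeterminate $z_{uv}$ for each arc $uv$. For $0<i<r$ and $v\in V_i$, take a vector $\xi_v$ of $g_i$ further indeterminates. Let $\mathbb K$ be the field of rational functions over $\mathbb Q$ in all of them.

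Let $\alpha_v$, for $v\in V_0$, be the standard basis of $\mathbb K^{V_0}$. For $1\le i\le p-1$ and $v\in V_i$, put
$$a_v=\sum_{uv\in E(D)}z_{uv}\,\alpha_u,\qquad \alpha_v=a_v\otimes\xi_v .$$
Define vectors $\beta_v$ for $v\in V_r,V_{r-1},\dots,V_p$ in the same way in the reversed digraph.

Substitute independent random integers with $O(n+\log(1/\eta))$ bits for the indeterminates, where $n=|V(D)|$. Call the resulting vectors $\bar\alpha_v$ and $\bar\beta_v$. Each independent subfamily of $(\alpha_v)_{v\in V_{p-1}}$ or of $(\beta_v)_{v\in V_p}$ has a nonzero full minor of degree at most $2n^2$. There are at most $2^{n+1}$ such subfamilies. By the Schwartz–Zippel lemma, all of them stay independent with probability at least $1-\eta$. Assume that they do. Dependent subfamilies always stay dependent, so the substitution preserves membership in spans.

Choose $F$ so that the tensors $\bar\alpha_u\otimes\bar\beta_v$ with $uv\in F$ form a basis for the span of these tensors over all arcs from $V_{p-1}$ to $V_p$. The dimension of the ambient space is the claimed bound on $|F|$.

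**A potential.** Suppose that $\mathcal P$ and $W$ satisfy (1) but that the required linkage does not exist. In particular, $\mathcal P$ uses no arc of $F$. Split each vertex $v$ into $v^-$ and $v^+$, and form the residual digraph with the following arcs:

- $u^+v^-$ for each arc $uv$ of $D$;
- $v^-u^+$ for each arc $uv$ of $\mathcal P$;
- $v^-v^+$ for each $v\notin W$;
- $v^+v^-$ for each $v\in V(\mathcal P)$.

No arc $u^+v^-$ with $uv\in F$ lies on a directed cycle, since augmenting along that cycle would give the required linkage. Number the strong components in topological order, and let $\pi^\pm(v)$ be the number of the component of $v^\pm$. Then:

(a) $\pi^+(u)\le\pi^-(v)$ for every arc $uv$, with equality on $\mathcal P$ and strict inequality on $F$.

(b) $\pi^-(v)\le\pi^+(v)$ for $v\notin W$, and $\pi^+(v)\le\pi^-(v)$ for $v\in V(\mathcal P)$.

For $i\le p-1$, call a path of $\mathcal P$ *good at $i$* if its vertex $x\in V_i$ satisfies
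$$\alpha_x\notin\operatorname{span}\{\alpha_v : v\in V_i\setminus\{x\},\ \ v\in V(\mathcal P)\text{ or }\pi^+(v)<\pi^+(x)\}.$$
Every path is good at 0.

**Claim.** *For $1\le i\le p-1$, at most $|W\cap V_i|/g_i$ paths are good at $i-1$ but not at $i$.*

Let $J\subseteq V_i$ consist of the vertices on paths that are good at $i-1$. Let $U_{<\theta}$ be the span of the vectors $\alpha_u$ with $u\in V_{i-1}$ and $\pi^+(u)<\theta$. Define $U_{\le\theta}$ likewise. By (a), $a_v\in U_{\le\pi^-(v)}$ for every $v\in V_i$.

For each $\theta$, the vectors $a_x$ with $x\in J$ and $\pi^-(x)=\theta$ are independent modulo $U_{<\theta}$. To see this, set the indeterminates $z_{uv}$ with $v\in V_i$ to 1 on $\mathcal P$ and to 0 elsewhere. This does not change $U_{<\theta}$. Each $a_x$ becomes $\alpha_{x'}$, where $x'$ precedes $x$ on its path and $\pi^+(x')=\theta$. These vectors are independent modulo $U_{<\theta}$ by goodness, and a specialization cannot increase rank.

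Build an ordered basis of $\operatorname{span}\{\alpha_u:u\in V_{i-1}\}$ by taking the values $\theta$ in increasing order. For each $\theta$, append the vectors $a_x$ just considered, and then extend to a basis of $U_{\le\theta}$ using vectors $\alpha_u$. Let $H_j$ be the span of the first $j$ basis vectors, tensored with $\mathbb K^{g_i}$. Let $j(x)$ be the index of $a_x$ in the basis. These indices are distinct.

Put $S=\operatorname{span}\{\alpha_v:v\in W\cap V_i\}$ and
$$d_j=\dim(S\cap H_j)-\dim(S\cap H_{j-1}).$$
The numbers $d_j$ are nonnegative and sum to at most $|W\cap V_i|$. So all but at most $|W\cap V_i|/g_i$ vertices $x\in J$ have $d_{j(x)}<g_i$. Fix such an $x$ and write $j=j(x)$.

Let $S_x=\operatorname{span}\{\alpha_v:v\in(W\cap V_i)\setminus\{x\}\}$, and consider the subspace
$$R=\{\xi\in\mathbb K^{g_i}: a_x\otimes\xi\in S_x+H_{j-1}\}.$$
The map $\xi\mapsto a_x\otimes\xi$ is injective modulo $H_{j-1}$, and it sends $R$ into $(S\cap H_j)+H_{j-1}$. Hence $\dim R\le d_j<g_i$. The equations defining $R$ do not involve the indeterminates in $\xi_x$, so $\xi_x\notin R$. That is, $\alpha_x\notin S_x+H_{j-1}$.

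Now let $v\in V_i\setminus W$ satisfy $\pi^+(v)<\pi^+(x)$. By (b), $\pi^-(v)<\pi^-(x)$. Thus $a_v\in U_{<\pi^-(x)}$ and $\alpha_v\in H_{j-1}$. Every other vector in the definition of goodness lies in $S_x$. So the path of $x$ is good at $i$, which proves the claim.

**The contradiction.** The claim also applies to the vectors $\beta_v$, in the reversed digraph with $(\pi^-,\pi^+)$ replaced by $(-\pi^+,-\pi^-)$. By (1), some path is good on both sides. Let $xy$ be its arc from $V_{p-1}$ to $V_p$, and let $\theta=\pi^+(x)=\pi^-(y)$.

By goodness, there are linear functionals $f$ and $h$ with $f(\bar\alpha_x)=h(\bar\beta_y)=1$ such that

- $f(\bar\alpha_u)=0$ for all $u\in V_{p-1}$ with $\pi^+(u)<\theta$, and
- $h(\bar\beta_v)=0$ for all $v\in V_p$ with $\pi^-(v)>\theta$.

By (a), every $uv\in F$ has $\pi^+(u)<\theta$ or $\pi^-(v)>\theta$. So $f\otimes h$ vanishes on all tensors of $F$, but not on $\bar\alpha_x\otimes\bar\beta_y$. This contradicts the choice of $F$. ∎

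### 3.2 Preprocessing and Color Coding

Write $\ell=\ell_p$. A yes-instance has a solution with at most $t$ chains and cycles, and so with $O(t)$ vertices. We consider only such solutions.

Apply Proposition 1 with $q=O(t)$ to the vertex sets of the cycles of each allowed length and each weight. Do the same for chains. The members of a solution can be replaced one at a time by retained ones. Delete all vertices and arcs that lie on no retained chain or cycle.

Now $G$ has $t^{O(1)}$ vertices. The retained cycles have a set $E_0$ of $O(t^{\ell_c})$ arcs, and a yes-instance has a solution whose cycles lie in $E_0$. If $t$ is bounded by a constant, we are done. From here on, $t$ is sufficiently large.

Compose the maps of Proposition 2 with all permutations of the colors. This gives a family $\Phi$ of $O(\log t)$ colorings $V(G)\to\{0,\dots,\ell\}$. For every chain $v_0\dots v_j$, some $\varphi\in\Phi$ *fits* it, meaning that $\varphi(v_i)=i$ for all $i$.

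### 3.3 The Marking Procedure

Fix the constants
$$\delta=\frac1{4\ell+4},\qquad K_0=\ell_c+\lceil\sqrt\ell\,\rceil+5,\qquad \rho=\frac{K_0}{K_0-2},$$
$$q=(\rho/2)^{2/(\ell+1)},\qquad \kappa=\frac q{1-q},\qquad K_s=K_0+\kappa s\delta .$$
Here $1<\rho\le3/2$ and $0<q<1$.

Stage 0 marks the arcs of $E_0$. For $s=1,\dots,4\ell+5$, stage $s$ consists of the rounds $(s,1),\dots,(s,\ell)$. A vertex is marked as soon as an incident arc is. The *stamp* of a vertex or arc records when it was first marked: in stage 0, in a specified round, or not yet.

**Round $(s,p)$.** Stamps are read at the start of the round. The *type* of a chain consists of its length, the sequence of stamps of its vertices and arcs, and the sequence of its arc weights. There are $O(1)$ types. For each type of length $j\ge p$ and each $\varphi\in\Phi$, do the following.

1. For $0\le i\le j$, let $V_i$ contain the vertices of color $i$ that have the stamp prescribed for position $i$. Restrict $V_0$ to $B$. Between consecutive layers, keep the arcs with the prescribed stamp and weight. Skip this pair if a layer is empty.
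2. Add layers $V_{-1}$ and $V_{j+1}$ of $t$ dummy vertices each, with all arcs from $V_{-1}$ to $V_0$ and from $V_j$ to $V_{j+1}$.
3. Let $s_i$ be the stage of the stamp of $V_i$, with $s_i=s$ if $V_i$ is unmarked. Put $x_i=(s-s_i)\delta$ and $g_i=\lfloor t^{x_i+2\delta}\rfloor$.
4. Choose $a$ and $b$, with $-1\le a<p\le b\le j+1$, to minimize $|V_a|\,|V_b|\prod_{a<i<b}g_i$.
5. Apply Lemma 1 to the layers $V_a,\dots,V_b$ and the arcs from $V_{p-1}$ to $V_p$, with $\eta=2^{-t}$. Mark the resulting set $F$.

The output is the subgraph formed by the marked arcs. The procedure runs in polynomial time. It calls Lemma 1 only $O(\log t)$ times, so all calls succeed with probability at least $2/3$.

### 3.4 Size Analysis

**Lemma 2.** *At the end of stage $s$, at most $t^{K_s}$ vertices and arcs are marked.*

*Proof.* We use induction on $s$. The case $s=0$ holds because $K_0>\ell_c$. Consider one call to Lemma 1 in stage $s\ge1$, and write $K=K_s$. If $x_i>0$, the induction hypothesis gives
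$$|V_i|\le t^{K_{s_i}}=t^{K-\kappa x_i}.\tag{2}$$

Let $M_{-1}=t$ and $M_i=\min\{|V_i|,\,g_iM_{i-1}\}$. Thus $M_{p-1}$ is the minimum of $|V_a|\prod_{a<i<p}g_i$ over $a<p$. We show that
$$\log_tM_i\le K-q^{i+1}(K-1)+2\delta(i+1).\tag{3}$$

For $i=-1$ this is an equality. For $i\ge0$, put $\Delta=q^i(K-1)$. If $x_i\le(1-q)\Delta$, then
$$\log_t(g_iM_{i-1})\le K-\Delta+x_i+2\delta(i+1)\le K-q\Delta+2\delta(i+1).$$
Otherwise $x_i>0$, and (2) gives $\log_t|V_i|\le K-\kappa(1-q)\Delta=K-q\Delta$. This proves (3).

The same estimate holds from the other end, for the $j+1-p$ layers $V_j,\dots,V_p$. Also,
$$q^p+q^{j+1-p}\ge2q^{(\ell+1)/2}=\rho .$$
Therefore $|F|\le t^{2K-\rho(K-1)+1/2}$. Since $(\rho-1)K\ge(\rho-1)K_0=2\rho$, we have $\rho(K-1)\ge K+\rho>K+1$. So $|F|\le t^{K-1/2}$.

All calls so far, together with $E_0$, mark $O(t^{K-1/2}\log t)$ vertices and arcs. This is at most $t^K$ for large $t$. ∎

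### 3.5 Correctness

**Lemma 3.** *Suppose that the input is a yes-instance and that all calls to Lemma 1 succeed. After each round there is a solution, with its cycles in $E_0$, that has the following property for every finished round $(s,p)$. At most $t^{1-s\delta}$ of its chains have a $p$-th arc that was unmarked at the end of round $(s,p)$.*

*Proof.* We use induction over the rounds, starting from Section 3.2. Consider round $(s,p)$. Call a chain *bad* if it has a $p$-th arc and that arc is unmarked at the end of this round. Among the solutions that satisfy the statement for all earlier rounds, choose one with the fewest bad chains. Suppose that it has more than $t^{1-s\delta}$ of them.

Then $m=\Omega(t^{1-s\delta}/\log t)$ bad chains, with $m\ge1$, share a type and a fitting coloring. Consider the call to Lemma 1 for this pair. Since $m\le t$, we can extend these chains by distinct dummy vertices. Their parts from $V_a$ to $V_b$ form a linkage $\mathcal P$. Let $W$ consist of $V(\mathcal P)$ and all vertices of the solution in these layers.

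For $a<i<b$, we claim that
$$|W\cap V_i|=O(t^{1-(s_i-1)\delta}).$$
If $s_i\le1$, this holds because the solution has $O(t)$ vertices. Otherwise, the vertices of $V_i$ were unmarked after stage $s_i-1$. Each solution vertex in $V_i$ is then incident with a chain arc that was unmarked after that stage. By the induction hypothesis, there are at most $\ell\, t^{1-(s_i-1)\delta}$ such arcs. This proves the claim.

It follows that $|W\cap V_i|/g_i=O(t^{1-s\delta-\delta})$. So (1) holds for large $t$.

Replace $\mathcal P$ by the linkage from Lemma 1. Attach to each new path the old prefix ending at its first vertex and the old suffix starting at its last vertex, and discard the dummies. We obtain $m$ disjoint chains that avoid the rest of the solution.

All the new chains have the type of the old ones. So the total weight is unchanged, and so are the counts for all earlier rounds. At least one new chain has its $p$-th arc in $F$ and is not bad. This contradicts the choice of the solution. ∎

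*Proof of Theorem 1.* In the last stage, $t^{1-s\delta}=t^{-\delta}<1$. By Lemma 3, with probability at least $2/3$ a yes-instance has a solution that uses only marked arcs. A subgraph of a no-instance is a no-instance.

By Lemma 2, the output has at most $t^{K_0+\kappa(1+\delta)}$ arcs, each described by $O(\log t)$ bits. Since $\ln\rho\le2/\sqrt\ell$ and $\rho\le3/2$,
$$\kappa\le\frac1{\ln(1/q)}=\frac{\ell+1}{2\ln(2/\rho)}=\frac{\ell}{\ln4}+O(\sqrt\ell),$$
with an absolute constant. Finally, $K_0=\ell_c+O(\sqrt\ell)$ and $\kappa\delta=O(1)$. ∎

## 4 Kernel Lower Bounds on DAGs

We prove Theorems 2 and 3 by one construction with two choices of parameters. It stores a large table of bits in the graph and uses few chains to look up one entry. Throughout, $\ell=\ell_p\ge7$ and $d=\ell-3$.

### 4.1 Reduction from Networks to Kidney Exchange

**Definition 2 (Network).** A *network* is a DAG whose arcs are divided among *agents*. Each agent has a *commodity* in $\{0,1,2,3\}$, a source and a sink. It assigns positions in $\{0,\dots,d\}$ to the ends of its arcs, so that each of its arcs raises the position by one. Its source is its only vertex at position 0, its sink is its only vertex at position $d$, and neither is shared with another agent. The positions of a shared vertex must agree modulo 4. The network is *aligned* if they are always equal.

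A *routing* is a set of disjoint paths that joins the sources bijectively to the sinks, each source to a sink of the same commodity. It is *proper* if the path from each agent's source uses only that agent's arcs.

**Lemma 4.** *From a network with $k$ agents, one can construct in polynomial time an acyclic instance of $\mathrm{KE}(\ell,\ell_c,2)$ with $t=O(k)$ and the following two properties. If the network has a proper routing, the instance has a solution. If the instance has a solution, the network has a routing. For an aligned network, the same is possible with $\mathrm{KE}(\ell,\ell_c,1)$.*

*Proof.* For each agent of commodity $c$, add a private *head* of length $3-c$ that ends at its source, and a private *tail* of length $c$ that starts at its sink. The first vertices of the heads are the altruists. A proper routing extends to $k$ chains of length $\ell$, each finishing at the end of a tail.

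For the weighted instance, give weight 2 to the arcs that enter the last vertex of a tail, and weight 1 to all others. Set $t=k(\ell+1)$. A solution must consist of $k$ chains of length $\ell$ that finish at ends of tails. Suppose that one joins commodity $c$ to commodity $c'$. Its part in the network has length congruent to $d$ modulo 4. So $(3-c)+d+c'\equiv d+3\pmod 4$, and $c=c'$.

For an aligned network, use unit weights and $t=k\ell$. Consider any $k$ disjoint paths of length $\ell$, wherever they start. Heads and tails have length at most 3, so each path crosses the network from a source to a sink, using exactly $d$ arcs there. If it joins commodity $c$ to $c'$, then $\ell\le(3-c)+d+c'$, so $c\le c'$. All sources and sinks are used, so the sums of the $c$ and of the $c'$ are equal. Hence $c=c'$ on every path. ∎

### 4.2 Readers

A *profile* consists of real numbers $0=\lambda_0<\lambda_1<\dots<\lambda_{d-2}$ and a map $\mu:[d-1]\to[d-1]$ with $\mu(i)\equiv i\pmod4$. Write $\kappa_j=\lambda_{j-1}+\lambda_{d-1-j}$. For all $i\in[d-2]$ and $j\in\{\mu(i),\mu(d-i)\}$, we require
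$$\kappa_j\ge1\qquad\text{and}\qquad\lambda_i-\lambda_{i-1}+\frac{\lambda_{i-1}}{\kappa_j}\le1.\tag{4}$$
Our profiles consist of algebraic constants, so the roundings below can be computed in polynomial time.

An *address* is a string $z\in\{0,1\}^N$. A *reader* is an agent that will be forced through a vertex determined by the address. It is specified by

- a commodity $c\in\{0,1\}$,
- a set $I\subseteq[N]$ of address bits,
- a *pivot* $j\in[d-1]$, and
- distinct *target* vertices $y_\sigma$, for $\sigma\in\{0,1\}^I$.

**Construction.** Let $b=|I|/\kappa_j$, the *budget* of the reader. Choose nested sets
$$\emptyset=L_0\subseteq\dots\subseteq L_{j-1}=L,\qquad \emptyset=R_0\subseteq\dots\subseteq R_{d-1-j}=R,$$
where $L$ and $R$ partition $I$, $|L_i|=\lceil b\lambda_i\rceil$ and $|R_i|=\lfloor b\lambda_i\rfloor$. This is possible because $b\lambda_{j-1}+b\lambda_{d-1-j}=|I|$. The reader has four parts.

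- The *left tree* has a node at depth $i$, with position $i$, for each assignment to $L_i$. Arcs lead from each assignment to its extensions at the next depth. The root is the source.
- The *right tree* is built in the same way from the sets $R_i$, with arcs towards the root. Depth $i$ has position $d-i$. The root is the sink.
- For each $\sigma$, an arc leads from the left leaf $\sigma|_L$ to $y_\sigma$, and another from $y_\sigma$ to the right leaf $\sigma|_R$. The targets have position $j$.
- The *bypass* is a further path of length $d$ from the source to the sink, with new inner vertices.

The tree nodes and bypass vertices are the reader's *own* vertices.

We then add *guards* recursively. Take a depth $i\ge1$ of the left tree at which $\Delta=L_i\setminus L_{i-1}$ is nonempty. For each $\tau\in\{0,1\}^\Delta$, add a reader with commodity $1-c$, bit set $L_{i-1}$ and pivot $\mu(i)$. Its target for an assignment $\sigma'$ is the depth-$i$ node $(\sigma',\tau)$. This guard is *active* for the address $z$ if $z|_\Delta\ne\tau$. Do the same in the right tree, with pivot $\mu(d-i)$.

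Each tree node is a target of at most one guard, and its two positions agree modulo 4. The *canonical path* of a reader for $z$ is its path through both trees and the target $y_{z|_I}$.

**Lemma 5.** *A reader with $N\ge2$ bits and pivot $j$ generates at most $2^{N/\kappa_j}N^{O(1)}$ readers.*

*Proof.* Let $\gamma=\max_i\lambda_{i-1}/\lambda_i<1$. A guard of a reader with bit set $I$ has fewer than $|I|$ bits, and at most $\gamma|I|+1$ bits. So the recursion has height $O(\log N)$.

Consider a reader with budget $b$ and a depth $i$ in one of its trees. Let $n_{i-1}$ and $n_i$ be the numbers of bits at depths $i-1$ and $i$. There are at most $2^{n_i-n_{i-1}}$ guards at this depth. If their pivot is $j'$, their budget is $b'=n_{i-1}/\kappa_{j'}$. With either rounding, (4) gives
$$n_i-n_{i-1}+b'=n_i-\Bigl(1-\frac1{\kappa_{j'}}\Bigr)n_{i-1}\le b\lambda_i-\Bigl(1-\frac1{\kappa_{j'}}\Bigr)b\lambda_{i-1}+1\le b+1 .$$

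The two trees have $d-2$ positive depths in total. By induction on the height $h$ of the recursion, the reader generates at most
$$1+(d-2)\,2^{b+1}(2d)^{h-1}\le2^b(2d)^h$$
readers. Taking $h=O(\log N)$ proves the lemma. ∎

### 4.3 Reduction from the OR of SAT Instances

**Construction.** Let the inputs be strings $x^{(z)}\in\{0,1\}^s$, indexed by $z\in\{0,1\}^N$. By repeating inputs, we may assume that their number is $T=2^N$ with $N\ge2$. Fix a profile and a pivot $j$.

For each $i\in[s]$ and $a\in\{0,1\}$, create a *root reader* $A_{i,a}$, with all its guards. It has commodity 0, bit set $[N]$, pivot $j$ and new target vertices. Delete its target $y_z$ whenever $x^{(z)}_i\ne a$. For a string $x\in\{0,1\}^s$, call $A_{i,a}$ *active* if $x_i=a$.

Next take a Boolean circuit whose inputs are an address $z$, a string $x$ and a truth assignment. It checks that the assignment satisfies the formula encoded by $x$. For each reader $A$, it also computes a bit $u_A$ that is true exactly when $A$ is inactive. This takes $s^{O(1)}$ gates, plus $O(N)$ gates for each reader.

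Write the gates and the acceptance condition as clauses of bounded size, called *ordinary* clauses. Add a *special* unit clause $(u_A)$ for each reader. Replace each variable by one copy for each of its occurrences, and tie the copies together by a cycle of ordinary implication clauses. Now every literal occurs at most twice. Add the following agents.

- Each variable has an agent of commodity 2 with two internally disjoint routes of length $d$, one for each truth value. Each occurrence of a literal is given its own vertex, at position 1 or 2, on the route that makes the literal false.
- Each clause has an agent of commodity 3 with one route of length $d$ for each of its literals. The route passes through the vertex of that occurrence, at the same position. Its other inner vertices are new.
- The agent of the special clause $(u_A)$ has one more such route. It passes through the position-1 vertex of the bypass of $A$.

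This digraph is acyclic. To see this, work down the recursion and shift the positions of each guard by a constant, so that they agree with its parent's on the targets. Every reader arc then raises the shifted position, so reader arcs form no cycle. Variable routes are acyclic and disjoint from the readers. Every clause arc lies on a private path that leaves a source or enters a sink, so it is on no cycle.

We thus have a network, which is aligned if $\mu$ is the identity. It has polynomial size. By Lemma 5, its number of agents is
$$k\le T^{1/\kappa_j}(Ns)^{O(1)}.\tag{5}$$

The next lemma shows that two commodities are enough to keep all the readers apart.

**Lemma 6.** *In every routing, the path from the source of a variable agent or of a reader uses only that agent's arcs.*

*Proof.* A path that leaves a shared vertex along a clause arc must end at a sink of commodity 3. So variable paths use only their own arcs, and reader paths use only reader arcs.

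Let $A$ be a reader of commodity $c$. We show that no path of commodity $1-c$ uses a non-bypass arc of $A$. Each such arc leaves a left-tree node or enters a right-tree node.

Suppose that it leaves a left-tree node of depth $i$. Let $U$ contain the nodes of that tree of depth at most $i$. Add to $U$ the own vertices of the guards at these depths and of all their descendants. The given arc leaves $U$, and no reader arc enters $U$.

The set $U$ contains both terminals of each of these guards and descendants. Its only other terminal is the source of $A$. So $U$ has equally many sources and sinks of commodity $1-c$. The paths that end at these sinks lie wholly in $U$, and therefore use all these sources. No other path of commodity $1-c$ can enter $U$. Hence none uses the given arc.

The argument for the right tree is the same with arcs reversed.

A path can pass from the arcs of one reader to those of another only at a node shared by a reader and its guard. The arcs there are non-bypass arcs, and the two readers have different commodities. So no such change occurs. ∎

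**Lemma 7.** *If some $x^{(z)}$ is satisfiable, the network has a proper routing. If the network has a routing, some $x^{(z)}$ is satisfiable.*

*Proof.* In one direction, suppose that $x^{(z)}$ is satisfiable. Evaluate the circuit on $z$, the string $x=x^{(z)}$ and a satisfying assignment. Route each variable by its value, and each ordinary clause through a true literal. If a reader $A$ is inactive, route it along its bypass, and route its special clause through the occurrence of $u_A$. If $A$ is active, route it along its canonical path, and route its special clause through the bypass vertex.

The target of each active root reader exists, because $x=x^{(z)}$. In its own trees, a canonical path uses only nodes that agree with $z$. In its parent's tree, an active guard uses a node that disagrees with $z$, and different guards have different targets. So the paths are disjoint.

In the other direction, take a routing. By Lemma 6, the variable paths define a truth assignment. The path of each clause follows one of its routes at least as far as the shared vertex. Hence each ordinary clause has a true literal. The assignment therefore describes an accepting computation, with an address $z$ and a satisfiable formula $x$.

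If $A$ is active, then $u_A$ is false. So the path of its special clause occupies a vertex of its bypass. By Lemma 6, the path of $A$ runs through its two trees and a target.

We show, from the bottom of the recursion upwards, that each active reader takes its canonical path. Suppose that its path agrees with $z$ at depth $i-1$ of the left tree. A child of that node that disagrees with $z$ is the canonical target of an active guard. By induction, that guard occupies it. So the path agrees with $z$ at depth $i$. The same argument, starting from the sink, applies to the right tree. The two leaves determine the target.

In particular, the target $y_z$ of $A_{i,x_i}$ exists for every $i\in[s]$. So $x^{(z)}=x$, which is satisfiable. ∎

By Lemmas 4 and 7, bound (5) and Proposition 3, each profile and pivot $j$ exclude compressions of size $O(t^{\kappa_j-\varepsilon})$, unless NP ⊆ coNP/poly. It remains to choose the profiles.

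### 4.4 The Two Profiles

*Proof of Theorem 2.* With weights available, every pivot can be placed near the middle. Let $h=\lfloor d/2\rfloor$ and $a=h-3\ge1$. Let $\mu(i)$ be the element of $\{h-1,h,h+1,h+2\}$ that is congruent to $i$ modulo 4. Put
$$\kappa=\frac1{1-2^{-1/a}},\qquad\lambda_i=\kappa\,(1-2^{-i/a}).$$
Then $\lambda_i-\lambda_{i-1}=2^{-(i-1)/a}=1-\lambda_{i-1}/\kappa$.

For each $j$ in the range of $\mu$, both $j-1$ and $d-1-j$ are at least $a$. So $\kappa_j\ge2\lambda_a=\kappa\ge1$, and (4) holds. With root pivot $h$, the exponent is at least
$$\kappa\ge\frac a{\ln2}\ge\frac{\ell-10}{\ln4}.\qquad∎$$

*Proof of Theorem 3.* We need an aligned network, so let $\mu$ be the identity. Put $m=d-2=\ell-5\ge2$. For $0\le x\le m$, define
$$S(x)=\sqrt{m^2/2-(x-m/2)^2},\qquad f(x)=\frac{x-m/2+S(x)}2 .$$
The function $f$ is concave and strictly increasing, and it satisfies
$$f(0)=0,\qquad f(x)+f(m-x)=S(x),\qquad f'(x)=1-\frac{f(x)}{S(x)} .$$

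Let $\lambda_i=f(i)$. Then $\kappa_i=\kappa_{d-i}=S(i-1)\ge m/2\ge1$. By concavity,
$$\lambda_i-\lambda_{i-1}\le f'(i-1)=1-\lambda_{i-1}/\kappa_i ,$$
so (4) holds. With root pivot $\lfloor m/2\rfloor+1$, the exponent is at least
$$\sqrt{m^2/2-1/4}\ge\frac{m-1}{\sqrt2}=\frac{\ell-6}{\sqrt2}.\qquad∎$$

*Proof of Corollary 1.* Use the digraph from the proof of Theorem 3, with $k$ equal to the number of agents. The aligned case of Lemma 4 did not assume that the paths start at altruists. This proves the first statement.

For the second, forget the directions. Let $X$ be the set of altruists and $Y$ the set of ends of tails, so that $|X|=|Y|=k$. Extend the positions along the heads and tails. For commodity $c$, the altruist has position $c-3$ and the end of the tail has position $d+c$.

Any $k$ disjoint $X$–$Y$ paths therefore gain $k\ell$ in position in total. If each has at most $\ell$ edges, then each has exactly $\ell$ edges and traverses all of them forwards. So they form a solution of the kidney exchange instance. Conversely, a proper routing gives such paths. ∎

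## 5 Conclusion

For fixed cycle length and bounded weights with $w\ge2$, we determined the optimal exponent of a randomized kernel as $\ell_p/\ln4+O(\sqrt{\ell_p})$, assuming NP ⊄ coNP/poly. Long chains are thus more compressible than arbitrary sets of the same size, but they admit no uniform kernel.

Several questions remain. For the unweighted problem, we have only placed the leading coefficient between $1/\sqrt2$ and $1/\ln4$. Our kernel improves on the sunflower bound only when $\ell_p$ is large, and the exact exponents for small limits are not settled here. We do not know whether Lemma 1 can be derandomized. Finally, our results do not cover the other variant mentioned by Dell and Marx, in which undirected paths start in $X$ and may end anywhere.
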